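# Cooperative Online Learning with Feedback Graphs and Personal Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a network of agents learning through a feedback graph is known to be controlled by the independence number of the strong product of the two graphs. The proof of this bound never uses the assumption that all agents face the same losses. We ask whether the strong product gives the true rate once each agent has its own losses. For any fixed communication radius, we determine the minimax regret of every pair of graphs up to logarithmic factors. It is governed by a new invariant, which can be exponential in the two independence numbers and can also be nearly as small as the square root of the independence number of the strong product. An ordered version of the invariant gives the rate for adversarial activations and stochastic losses. In that setting, the usual optimistic algorithm is polynomially suboptimal.

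## 1 Introduction

In online learning with a feedback graph $F$ (Mannor & Shamir, 2011), playing an action reveals the losses of its neighbors in $F$. Over $T$ rounds, the minimax regret is $\sqrt{\alpha(F)T}$ up to logarithmic factors, where $\alpha$ is the independence number (Alon et al., 2017).

Cesa-Bianchi, Cesari & Della Vecchia (2024), henceforth CCD, place many such learners on a network $N$. On average $Q$ of them are active in each round, and feedback travels up to distance $n$. CCD bound the network regret in terms of $\alpha(N^n\boxtimes F)$, where $\boxtimes$ is the strong product. Their lower bound covers the pairs with $\alpha(N^n\boxtimes F)=\alpha(N^n)\alpha(F)$, so it gives no evidence that the strong product itself is needed.

The strong product enters their analysis because different agents may favor different actions. Under a common loss the agents have no reason to disagree. However, the analysis treats each agent separately, and it applies equally well when they do have a reason. Suppose that each agent has *personal losses* and competes with its own best action, and that a play tells nearby agents about their own losses. For example, an item recommended to one user may be seen by that user's friends, who react according to their own tastes. **Is the strong product the true complexity of this problem?**

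We show that it is for some pairs of graphs and not for others, and we find the correct quantity for all pairs. An agent that is sure of its best action has no regret, however rarely that action is observed. To suffer regret, it must hesitate between a poorly observed *candidate* and a second action, the *control*. It can then play either of them cheaply, and the control may reveal the candidates of its neighbors. Let $\beta$ be the largest number of such comparisons that can coexist without helping one another (Definition 1). For fixed $n$, large $T$, any $Q\le\alpha(N^n)$, and worst-case activation probabilities, the minimax regret satisfies

$$
\frac{R_T}{Q}=\widetilde\Theta\left(\sqrt{\frac{\beta}{Q}\,T}\right).
$$

The upper bound uses the oblivious network interface of CCD, and it covers common losses as a special case. The lower bound holds even for a central controller.

We also solve the problem in which an adversary picks the active agent and the losses are stochastic. The rate is then $\widetilde\Theta\big(\sqrt{\vec\beta\,T}\big)$, where $\vec\beta$ is an ordered version of $\beta$. The invariants satisfy

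$$
\tfrac12\,\alpha(N^n)\,\alpha(F)\;\le\;\beta\;\le\;\vec\beta\;\le\;\alpha(N^n\boxtimes F)\;\le\;\beta(\beta+1). \tag{1}
$$

On graphs with $O(m)$ vertices, the first inequality can separate $\log^2 m$ from $m$. Each of the next two can separate $\widetilde O(\sqrt m)$ from $m$, which by the last inequality is essentially the largest possible gap. In particular, there are pairs on which the strong-product bound is $\sqrt{mT}$ and the minimax regret is $m^{1/4}\sqrt T$, up to logarithms. Table 1 places these results among the known ones.

| | Stochastic activations, adversarial losses | Adversarial activations, stochastic losses |
|---|---|---|
| $F$ edgeless | $\sqrt{\alpha(N)\lvert K\rvert T}$ (Balseiro et al., 2019) | $\sqrt{\alpha(N)\lvert K\rvert T}$ (Balseiro et al., 2019; Dann et al., 2020) |
| $N$ a clique | $\sqrt{\alpha(F)T}$ (Huang & Huang, 2025) | $\sqrt{\alpha(F)T}$ (Wen et al., 2024) |
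| Any pair, upper bound | $\sqrt{\alpha(N\boxtimes F)T}$ (analysis of CCD) | $\sqrt{\alpha(N\boxtimes F)T}$ (Dann et al., 2020) |
| Any pair, minimax rate | $\sqrt{\beta T}$ (this work) | $\sqrt{\vec\beta\, T}$ (this work) |

*Table 1: Regret with personal losses and action set $K$, for $n=1$ and one active agent per round on average. Logarithmic factors are omitted.*

The main step for stochastic activations is Lemma 1. It bounds a centered version of the variance term of CCD by $\beta$ times a logarithm. Theorem 1 shows that exponential weights pay only for this centered term, even under delays. For adversarial activations, Theorem 2 analyzes a rule that flips a coin between the candidate and the control. Both lower bounds (Theorem 3) follow from one construction. Section 6 proves the separations and shows that the optimistic rule really pays for the strong product.

## 2 Further related work

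**Adversarial losses.** Cooperation under a common loss was studied for bandits by Cesa-Bianchi et al. (2019) and for experts by Cesa-Bianchi et al. (2020). Bar-On & Mansour (2019) let agents copy a well-connected leader, which personal losses rule out. Agent-dependent losses appear in Herbster et al. (2021), where the comparator is smooth over the network, and in Qiu et al. (2026), where the objective is the average loss.

With one active agent per round, our model is a contextual bandit with partial cross-learning, in which the agents are the contexts. Balseiro et al. (2019) introduced that setting, without feedback across actions. Huang & Huang (2025) allow a feedback graph and an unknown context distribution, but require complete cross-learning. In both cases the first four quantities in (1) agree within a factor of two for undirected graphs. The effects studied here need both graphs to be nontrivial.

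**Stochastic losses.** Singh et al. (2020) study side observations across a social network in a linear model. For adversarial contexts and an arbitrary graph on context-action pairs, Dann et al. (2020) bound the regret of an optimistic algorithm through the maximum acyclic subgraph number. In our setting this number is $\alpha(N^n\boxtimes F)$.

Wen et al. (2024) prove lower bounds through ordered families of independent sets, one set per context. They focus on complete cross-learning and also discuss the incomplete case. For an undirected product, the direct analogue of their invariant is again $\alpha(N^n\boxtimes F)$. Theorems 2 and 4 show that it cannot give a lower bound for all pairs.

## 3 Notation and setting

Graphs are undirected, and every vertex is adjacent to itself. The power $N^n$ joins vertices at distance at most $n$ in $N$. An instance consists of:

1. A **network** $N$ on a finite set $A$ of agents, and a radius $n\ge0$. We write $u\sim v$ for adjacency in $N^n$.
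2. A **feedback graph** $F$ on a finite set $K$ of at least two actions. We write $i\sim j$ for adjacency in $F$.
3. **Active sets** $\mathcal A_1,\dots,\mathcal A_T\subseteq A$.
4. **Personal losses** $\ell_t(i,v)\in[0,1]$, for $i\in K$ and $v\in A$.

In the strong product $G=N^n\boxtimes F$, the pairs $(u,j)$ and $(v,i)$ are adjacent when $u\sim v$ and $j\sim i$.

> In round $t=1,\dots,T$:
> 1. Every $u\in\mathcal A_t$ draws an action $I_t(u)$ from a distribution $p_t(\cdot,u)$ and pays $\ell_t(I_t(u),u)$.
> 2. This play reveals $\ell_t(i,v)$ for all $v\sim u$ and $i\sim I_t(u)$.
> 3. Every agent $u$ sends $p_t(\cdot,u)$ and any revealed losses to all $v\sim u$. An agent at distance $s$ receives them at the end of round $t+s$.

The *network regret* is

$$
R_T=\max_{\pi:A\to K}\ \mathbb E\left[\sum_{t=1}^T\sum_{v\in\mathcal A_t}\Big(\ell_t(I_t(v),v)-\ell_t(\pi(v),v)\Big)\right].
$$

We consider two regimes.

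- **Stochastic activations.** The losses are fixed in advance. In each round, agent $v$ is active with probability $q(v)$, independently of everything else, and $Q=\sum_v q(v)>0$. Agent $v$ knows $F$ and the values $q(u)$ for $u\sim v$. Agents with $q(v)=0$ only relay messages and are omitted from all sums. When $\ell_t(i,v)$ does not depend on $v$, this is the problem of CCD.
- **Adversarial activations.** Each $\mathcal A_t=\{v_t\}$ is fixed in advance. The loss tables $\ell_1,\ell_2,\dots$ are i.i.d., with means $\mu(i,v)$.

Our algorithms have an *oblivious network interface*: all agents run the same rule from the same initial state, and they update whether or not they are active.

**Definition 1.** A *test* is a triple $(v,i,j)$ consisting of an agent $v$, a *candidate* action $i$, and a *control* action $j\ne i$. A test $(u,i',j')$ *exposes* $(v,i,j)$ if

$$
u\sim v\quad\text{and}\quad(i'\sim i\ \text{ or }\ j'\sim i).
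$$

We let $\beta=\beta(N^n,F)$ be the largest size of a set of tests in which no test exposes another. We let $\vec\beta=\vec\beta(N^n,F)$ be the largest length of a sequence of tests in which no test exposes a later one.

Every test exposes itself. Exposure need not be symmetric, although both graphs are undirected.

**Proposition 1.** *The inequalities (1) hold for all $N$, $n$ and $F$. If every action has a twin, meaning another action with the same neighborhood, then $\beta=\vec\beta=\alpha(G)$.*

The proof is in Appendix B.

## 4 Upper bounds

### 4.1 Stochastic activations

We keep the loss estimates of CCD and change the learning rates. For positive distributions $p(\cdot,u)$, one for each agent, define

$$
W(i,v)=\sum_{u\sim v}\sum_{j\sim i}q(u)\,p(j,u),
\qquad
V(v)=\sum_{i\in K}\frac{p(i,v)\big(1-p(i,v)\big)}{W(i,v)}.
$$

Write $W_t$ and $V_t$ for these quantities when $p=p_t$.

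> **Algorithm 1** (run by each agent $v$). Let $d=n+1$ and $c(v)=4d^2|K|/q(v)^2$. When active in round $t$, draw an action from
> $$p_t(i,v)\propto\exp\Big(-\eta_t(v)\sum_{s\le t-d}\widehat\ell_s(i,v)\Big),\qquad \eta_t(v)=\sqrt{\frac{\ln|K|}{c(v)+\sum_{s\le t-d}\big(d+V_s(v)\big)}}.$$
> Here $\widehat\ell_s(i,v)$ equals $\ell_s(i,v)/b_s(i,v)$ if this loss was revealed and $0$ otherwise, where
> $$b_s(i,v)=1-\prod_{u\sim v}\Big(1-q(u)\sum_{j\sim i}p_s(j,u)\Big).$$

All the messages that this rule needs arrive before round $t$. The rule requires no knowledge of $T$, $Q$ or $\beta$.

The factor $1-p(i,v)$ in $V(v)$ is the probability that a second draw differs from $i$. This lets us read $V(v)$ as a sum over tests.

**Lemma 1.** *Let $A^+=\{v:q(v)\ge Q/|A|^2\}$ and*

$$
\Lambda=\min\big\{\alpha(G),\ 11\,\beta\ln(|A||K|)\big\}.
$$

*For all positive distributions $p(\cdot,u)$, we have $q(v)V(v)\le\alpha(F)\le\Lambda$ for every $v$, and*

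$$
\sum_{v\in A^+}q(v)V(v)\le\Lambda .
$$

*Proof.* Since $W(i,v)\ge q(v)\sum_{j\sim i}p(j,v)$, Lemma 3 of Appendix B applied to $F$ gives $q(v)V(v)\le\alpha(F)$. We have $\alpha(F)\le\alpha(G)$, and $\alpha(F)\le2\beta$ by (1), so $\alpha(F)\le\Lambda$. Lemma 3 applied to $G$ gives $\sum_vq(v)V(v)\le\alpha(G)$. It remains to prove the bound in terms of $\beta$.

For a test $x=(v,i,j)$, put $w(x)=q(v)p(i,v)p(j,v)$ and $W(x)=W(i,v)$. Then $q(v)V(v)$ is the sum of $w(x)/W(x)$ over the tests of $v$. The weights sum to at most $Q$, and

$$
\sum_{x'\text{ exposes }x}w(x')\le\sum_{u\sim v}q(u)\sum_{i',j'}p(i',u)p(j',u)\big(\mathbb I\{i'\sim i\}+\mathbb I\{j'\sim i\}\big)=2W(x). \tag{2}
$$

*Level sets.* Let $X_\theta$ be the set of tests with $W(x)\le\theta$, and let $f(\theta)$ be its total weight. Join two tests of $X_\theta$ when one exposes the other. This graph has independence number at most $\beta$. Let $P(x)$ be the weight of the neighborhood of $x$ in it. By Cauchy–Schwarz, Lemma 3 and (2),

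$$
f(\theta)^2\le\Big(\sum_{x\in X_\theta}\frac{w(x)}{P(x)}\Big)\Big(\sum_{x\in X_\theta}w(x)P(x)\Big)
\le 2\beta\sum_{x\in X_\theta}w(x)\sum_{x'\text{ exposes }x}w(x')\le4\beta\theta f(\theta).
$$

The first two tools together are the inequality of Motzkin & Straus (1965). We conclude that $f(\theta)\le\min\{4\beta\theta,Q\}$.

*Large values of $W$.* Let $\theta_0=Q/(|A|^2|K|)$. Writing $1/W(x)=\int_{W(x)}^\infty\theta^{-2}\,\mathrm d\theta$, we get

$$
\sum_{x:\,W(x)\ge\theta_0}\frac{w(x)}{W(x)}\le\int_{\theta_0}^{Q}\frac{4\beta}{\theta}\,\mathrm d\theta+\int_Q^\infty\frac{Q}{\theta^2}\,\mathrm d\theta=4\beta\ln(|A|^2|K|)+1 .
$$

*Small values of $W$.* Let $B$ be the set of pairs $(v,i)$ with $v\in A^+$ and $W(i,v)<\theta_0$. For $u\in A^+$, let $j_u$ be a most likely action of $u$. Then $q(u)p(j_u,u)\ge\theta_0$, so $(u,j_u)$ is adjacent to no pair in $B$. In particular, $(u,j_u)\notin B$.

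Hence every independent subset of $B$ yields tests $(v,i,j_v)$ of which none exposes another. The subgraph of $G$ induced by $B$ therefore has independence number at most $\beta$, and Lemma 3 gives

$$
\sum_{(v,i)\in B}\frac{q(v)p(i,v)}{W(i,v)}\le\beta .
$$

The two ranges contribute at most $\beta\big(2+4\ln(|A|^2|K|)\big)\le11\beta\ln(|A||K|)$ in total. ∎

**Theorem 1.** *Under stochastic activations, Algorithm 1 satisfies*

$$
R_T\le10\,Q\sqrt{\Big(n+1+\frac{\Lambda}{Q}\Big)T\ln|K|}\;+\;2(n+1)|A|\sqrt{|K|\ln|K|}.
$$

*Proof.* Fix an agent $v$ and its comparator $i^\star$, and drop $v$ from the notation. Given all rounds before $t$, the loss $\ell_t(i)$ is revealed with probability $b_t(i)$, so $\widehat\ell_t$ is unbiased. Also,

$$
b_t(i)\ge q\,p_t(i),\qquad b_t(i)\ge1-e^{-W_t(i)}\ge\frac{W_t(i)}{1+W_t(i)}. \tag{3}
$$

The agent contributes $q\,R(v)$ to the regret, where $R(v)=\mathbb E\sum_t\big(\langle p_t,\widehat\ell_t\rangle-\widehat\ell_t(i^\star)\big)$.

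Following György & Joulani (2021) and CCD, we compare $p_t$ with the look-ahead distribution $\widetilde p_t\propto\exp\big(-\eta_t\sum_{s\le t}\widehat\ell_s\big)$. This distribution minimizes

$$
\Phi_t(p)=\sum_{s\le t}\langle p,\widehat\ell_s\rangle+\frac1{\eta_t}\Big(\ln|K|+\sum_ip(i)\ln p(i)\Big).
$$

The bracket is nonnegative and $\eta_t$ is nonincreasing, so induction gives $\sum_{s\le t}\langle\widetilde p_s,\widehat\ell_s\rangle\le\min_p\Phi_t(p)$. Therefore

$$
R(v)\le\mathbb E\,\frac{\ln|K|}{\eta_T}+\sum_{t=1}^T\mathbb E\,\langle p_t-\widetilde p_t,\widehat\ell_t\rangle. \tag{4}
$$

We bound the drift while keeping the factor $1-p_t(i)$. Fix $t$ and $i$, and set

$$
p=p_t(i),\qquad z=\eta_t\widehat\ell_t(i),\qquad Z_t(i)=\sum_{t-d<s<t}\widehat\ell_s(i),\qquad D=pe^{-z}+1-p .
$$

The choice of $c$ ensures $\eta_t\le q/2$. By (3), $pz\le1/2$, and so $D\ge1-pz\ge1/2$. The number $\rho=pe^{-z}/D$ thus satisfies

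$$
0\le p-\rho=\frac{p(1-p)(1-e^{-z})}{D}\le2z\,p(1-p).
$$

We have $\widetilde p_t\propto p_t\exp\big(-\eta_t(\widehat\ell_t+Z_t)\big)$. The normalizing constant is at most $D$, because the estimates are nonnegative. Hence $\widetilde p_t(i)\ge\rho\,e^{-\eta_tZ_t(i)}\ge\rho-\eta_t\,p\,Z_t(i)$, and

$$
\langle p_t-\widetilde p_t,\widehat\ell_t\rangle\le2\eta_t\sum_ip_t(i)\big(1-p_t(i)\big)\widehat\ell_t(i)^2+\eta_t\sum_ip_t(i)\,Z_t(i)\,\widehat\ell_t(i).
$$

Condition on the rounds before $t$. By (3), the first term has conditional expectation at most $2\eta_t(1+V_t)$. The second has conditional expectation at most $\eta_t\langle p_t,Z_t\rangle$. For each of the at most $n$ rounds $s$ in $Z_t$, both $\eta_t$ and $p_t$ are determined before round $s$, so $\mathbb E[\eta_t\langle p_t,\widehat\ell_s\rangle]\le\mathbb E[\eta_t]$. With $Y_t=d+V_t$, this proves

$$
\mathbb E\,\langle p_t-\widetilde p_t,\widehat\ell_t\rangle\le2\,\mathbb E[\eta_tY_t].
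$$

By Lemma 1, $Y_t\le d+|K|/q$, so any $d$ of the $Y_s$ sum to at most $c$. Thus $\eta_t\le\sqrt{\ln|K|/\sum_{s\le t}Y_s}$, which gives $\sum_t\eta_tY_t\le2\sqrt{\ln|K|\sum_tY_t}$. Substituting into (4),

$$
q(v)R(v)\le5\sqrt{\ln|K|}\ \mathbb E\Big[q(v)\sqrt{\textstyle\sum_tY_t(v)}\Big]+2d\sqrt{|K|\ln|K|}.
$$

We now sum over the agents. Cauchy–Schwarz and Lemma 1 give

$$
\sum_{v\in A^+}q(v)\sqrt{\textstyle\sum_tY_t(v)}\le\sqrt{Q(Qd+\Lambda)T}.
$$

Each $v\notin A^+$ satisfies

$$
q(v)\sqrt{\textstyle\sum_tY_t(v)}\le\sqrt{q(v)\big(q(v)d+\Lambda\big)T}\le\frac{1}{|A|}\sqrt{Q(Qd+\Lambda)T}.
$$

Adding these bounds completes the proof. ∎

Alon et al. (2015) used variance terms containing $p(1-p)$ to handle actions without self-loops. For a single agent whose graph has all self-loops, the extra factor changes the worst-case bound only by a constant. On a network it can save a polynomial factor.

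### 4.2 Adversarial activations

Let $L=\ln(3|A||K|T^2)$. Let $O_t(i,v)$ count the rounds $s\le t-n-1$ in which $\ell_s(i,v)$ was revealed. Let $\widehat\mu_t(i,v)$ be the average of these values, or $0$ if there are none. Put $r_t(i,v)=\sqrt{L/(1+O_t(i,v))}$.

> **Algorithm 2** (run by each agent $v$). When active in round $t$, form the set of plausible actions
> $$S_t=\Big\{i:\ \widehat\mu_t(i,v)-r_t(i,v)\le\min_j\big(\widehat\mu_t(j,v)+r_t(j,v)\big)\Big\}.$$
> If $S_t$ has one element, play it. Otherwise let $i_t$ minimize $O_t(\cdot,v)$ over $S_t$, and let $j_t$ be any other element of $S_t$. Play $i_t$ or $j_t$ according to a fair coin.

The coin resembles top-two sampling (Russo, 2016), but its purpose here is to inform the neighbors. The counting step below adapts the layering argument of Lykouris et al. (2020) to tests.

**Theorem 2.** *Under adversarial activations, Algorithm 2 satisfies*

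$$
R_T\le23\sqrt{\vec\beta\,TL}+\vec\beta\,(4L+2n)+1 .
$$

*Proof.* Call $t$ a *test round* if $|S_t|\ge2$, and let $x_t=(v_t,i_t,j_t)$ be its test. We use two concentration statements for each pair $(v,i)$ and each $1\le k\le T$.

First, whether $\ell_s(i,v)$ is revealed is decided independently of $\ell_s$. The revealed values are therefore an initial segment of an i.i.d. sequence. By Hoeffding's inequality, the average of the first $k$ is within $\sqrt{L/(1+k)}$ of $\mu(i,v)$, except with probability $2e^{-L}$.

Second, consider the test rounds $s$ in which $v_s\sim v$ and at least one of $i_s,j_s$ is adjacent to $i$. In each of them, designate one such action before the coin is flipped. The events that the coin selects the designated action are independent and fair. Except with probability $e^{-L}$, at least $k/2-\sqrt{kL/2}\ge k/4-L/2$ of the first $k$ such rounds reveal the loss of $(v,i)$.

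All these statements hold together with probability at least $1-1/T$. Their failure adds at most $1$ to the regret, so assume that they hold.

Then $|\widehat\mu_t-\mu|\le r_t$ everywhere, including at unobserved pairs since $L\ge1$. So $S_t$ contains an optimal action $i^\star$ of $v_t$, and only test rounds contribute to the regret. In a test round, each $i\in S_t$ has gap at most

$$
2r_t(i,v_t)+2r_t(i^\star,v_t)\le4r_t(i_t,v_t).
$$

Let $m_t$ be one plus the number of earlier test rounds whose tests expose $x_t$. At most $n$ of those rounds come after round $t-n-1$, so

$$
m_t\le4\big(1+O_t(i_t,v_t)\big)+2L+n. \tag{5}
$$

We claim that, for every integer $k\ge1$, at most $k\vec\beta$ test rounds have $m_t\le k$. Process these rounds in time order. Give each one of $k$ colors, avoiding the colors of the earlier rounds that expose it. Within a color class, no test exposes a later one, so each class has at most $\vec\beta$ members. This proves the claim. It follows that the $h$-th smallest value of $m_t$ is at least $h/\vec\beta$.

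The rounds with $m_t\le4L+2n$ cost at most $\vec\beta(4L+2n)$. In the other test rounds, (5) gives $1+O_t(i_t,v_t)\ge m_t/8$. Their total cost is at most

$$
\sum_{h=1}^T4\sqrt{8L\vec\beta/h}\le23\sqrt{\vec\beta\,TL}.\qquad∎
$$

## 5 Lower bounds

Our lower bounds hold for any *controller*. This is a randomized algorithm that knows the graphs and the law of the activations, receives all revealed losses without delay, and chooses the actions of all active agents. A controller can simulate any distributed algorithm.

The next lemma restricts each agent to a menu of reasonable actions. Its hypotheses say that plays from the other menus give the agent no timely information about its candidates.

**Lemma 2.** *Let $U\subseteq A$ be nonempty. Give each $v\in U$ a nonempty set $C_v\subseteq K$ and an action $j_v\notin C_v$. Put $K_v=C_v\cup\{j_v\}$ and $h=\sum_v|C_v|$. Let $\mathcal A_1,\dots,\mathcal A_T\subseteq U$ be independent random sets, possibly deterministic, such that each $v$ is active in $|C_v|\tau$ rounds in expectation, where $\tau\ge h^2$. Let $t_v$ be the last round in which $v$ can be active. Assume that for every $v\in U$:*

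1. *each action in $K_v$ is adjacent to at most one action in $C_v$;*
2. *if $u\ne v$ can be active in some round $t\le t_v$, then no pair in $\{u\}\times K_u$ is adjacent in $G$ to a pair in $\{v\}\times C_v$.*

*Then, for every controller, there are i.i.d. losses with $R_T\ge h\sqrt\tau/40$.*

The proof is in Appendix A.

**Theorem 3.** *Let $N$, $n$ and $F$ be arbitrary.*

*(a) Let $0<Q\le\alpha(N^n)$ and $T\ge\beta^3/Q$. There are activation probabilities with sum $Q$ such that every controller has $R_T\ge\frac1{40}\sqrt{Q\beta T}$ on some loss sequence.*

*(b) Let $T\ge\vec\beta^{\,3}$. There is a sequence $v_1,\dots,v_T$ such that every controller has $R_T\ge\frac1{60}\sqrt{\vec\beta\,T}$ on some i.i.d. losses.*

*Proof.* For (a), list in any order $\beta$ tests of which none exposes another. For (b), take a sequence of $\vec\beta$ tests of which none exposes a later one. Let $U$ be the set of agents that occur. For $v\in U$, let $C_v$ be the set of its candidates and let $j_v$ be the control of its *first* test.

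Adjacency in $G$ is symmetric, so in both cases the agent-candidate pairs of the tests are distinct and independent in $G$. The action $j_v$ differs from the first candidate of $v$ and is not adjacent to the later ones. Hence $j_v\notin C_v$, and condition 1 of Lemma 2 holds.

(a) Condition 2 holds because no test exposes another. Copying the tests of $v$ to every agent of a maximum independent set of $N^n$ shows that $|C_v|\,\alpha(N^n)\le\beta$. We may therefore set $q(v)=Q|C_v|/\beta\le1$ on $U$, and $q(v)=0$ elsewhere. Lemma 2 with $\tau=QT/\beta$ gives the bound for i.i.d. losses. By averaging, it also holds for some fixed realization of them.

(b) Let $\tau=\lfloor T/\vec\beta\rfloor\ge\vec\beta^{\,2}$. Activate the agents in the order of their first tests, giving $v$ a block of $|C_v|\tau$ rounds. If $u$ comes before $v$, then the first test of $u$ precedes every test of $v$. So $(u,j_u)$ is adjacent to no pair in $\{v\}\times C_v$, and condition 2 holds. Apply Lemma 2 to the first $\vec\beta\tau\ge T/2$ rounds. The remaining rounds have nonnegative expected regret, whichever agents are active. ∎

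Since $Q\le\alpha(N^n)\le\beta$, part (a) matches the leading term of Theorem 1 up to logarithms and a factor $\sqrt{n+1}$. The latter factor disappears when $Q(n+1)\le\beta$. Part (b) matches the leading term of Theorem 2 up to a factor of order $\sqrt L$.

## 6 Separations

In this section $n=1$, and degrees do not count self-loops.

**Theorem 4.** *The following hold for all large $m$.*

*(a) There are graphs $N$ and $F$ on $m$ vertices with $\alpha(N),\alpha(F)\le2\log_2m$ and $\beta(N,F)\ge(m-1)/2$.*

*(b) There are a network $N$ on $m$ agents and feedback graphs $F_0,F_1,F_2$ on at most $2m$ actions with the following properties. For every graph $M$, the three numbers $\alpha(M\boxtimes F_k)$ are equal. For $M=N$, their common value lies between $m$ and $O(m\log m)$. Nevertheless, up to powers of $\log m$:*

| | $F_0$ | $F_1$ | $F_2$ |
|---|---|---|---|
| $\beta(N,F_k)$ | $\sqrt m$ | $\sqrt m$ | $m$ |
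| $\vec\beta(N,F_k)$ | $\sqrt m$ | $m$ | $m$ |

*Exchanging the network and the feedback graph gives $\beta(F_0,N)\ge m/2$.*

Thus the independence numbers of all strong products with $F$ do not determine the regret. The graph $F_2$ is obtained from $F_0$ by duplicating every action. This leaves the single-agent rate unchanged, but it multiplies the network regret by about $m^{1/4}$.

*Proof.* Suppose that $F$ is the complement of $N$ on the same vertex set. Then the diagonal $\{(v,v)\}$ is independent in $N\boxtimes F$, a classical observation (see Erdős et al., 1971). Fix a vertex $j$, and let $v\neq j$ range over its neighbors in $N$. No such $v$ is adjacent to $j$ in $F$, so none of the tests $(v,v,j)$ exposes another. Hence

$$
\beta(N,F)\ge\text{the maximum degree of }N. \tag{6}
$$

(a) By Erdős (1947), some graph on $m$ vertices has no clique or independent set of size greater than $2\log_2m$. Either this graph or its complement has a vertex of degree at least $(m-1)/2$. Call that one $N$ and apply (6).

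(b) Let $s=\lceil\ln m\rceil$. Lemma 5 provides a loopless graph $H$ on $\{1,\dots,m\}$ such that $\alpha(H)\le4\sqrt m\ln m$, any two vertices have at most $s$ common neighbors, and some vertex $j_0$ has degree at most $m/2-1$. Let $N$ be $H$ with self-loops.

The actions of $F_0$ are the vertices of $H$. The graphs $F_1$ and $F_2$ also have a copy $a'$ of each vertex $a$. Each edge $ab$ of $H$, with $a<b$, makes the following pairs of actions *nonadjacent*:

- in $F_0$, the pair $\{a,b\}$;
- in $F_1$, the pairs $\{a,b\}$ and $\{a',b\}$;
- in $F_2$, the pairs $\{a,b\}$, $\{a',b\}$, $\{a,b'\}$ and $\{a',b'\}$.

All other pairs are adjacent.

The graph $F_0$ is an induced subgraph of $F_k$, and erasing primes maps nonadjacent pairs of $F_k$ to nonadjacent pairs of $F_0$. So $\alpha(M\boxtimes F_k)=\alpha(M\boxtimes F_0)$ for every $M$. The diagonal gives $\alpha(N\boxtimes F_0)\ge m$. Cliques of $H$ have at most $s+2$ vertices, so $\alpha(N\boxtimes F_0)\le m\,\alpha(F_0)\le m(s+2)$. By (1), every entry of the table lies between $\sqrt m-1$ and $m(s+2)$.

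For a test $x$, let $D(x)$ be the set of actions adjacent to neither of its two actions. Lemma 4 shows that a sequence of tests with $|D(x)|\le r$, none exposing a later one, has length at most $e(r+1)\alpha(N)$.

*The graph $F_0$.* Each $D(x)$ is the common neighborhood of two vertices of $H$. Hence $\vec\beta(N,F_0)\le e(s+1)\alpha(N)=O(\sqrt m\log^2m)$.

*The graph $F_1$.* In the sequence $(a,a,a')$, for $a=1,\dots,m$, no test exposes a later one. So $\vec\beta(N,F_1)\ge m$.

Now take a set of tests of which none exposes another. Those whose two actions come from different vertices of $H$ have $|D(x)|\le2s$, so there are at most $e(2s+1)\alpha(N)$ of them. Every other test has actions $\{a,a'\}$ for some $a$, and then $D(x)$ contains only unprimed vertices $b>a$.

Suppose that two tests of this second kind, built on $a$ and $b$, had adjacent agents. The candidate of each would lie in the set $D$ of the other, which forces both $b>a$ and $a>b$. So there are at most $\alpha(N)$ such tests, and $\beta(N,F_1)=O(\sqrt m\log^2m)$.

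*The graph $F_2$.* Every action has a twin, so $\beta(N,F_2)=\alpha(N\boxtimes F_2)\ge m$ by Proposition 1.

Finally, $j_0$ has degree at least $m/2$ in $F_0$, so (6) gives $\beta(F_0,N)\ge m/2$. ∎

On $(N,F_0)$, Algorithm 2 has regret $\widetilde O(m^{1/4}\sqrt T)$ for large $T$. No sharper analysis of the optimistic rule could give this rate.

**Proposition 2.** *Suppose that on $(N,F_0)$ each active agent $v$ plays a minimizer of $\widehat\mu_t(i,v)-r_t(i,v)$, with ties broken arbitrarily. For all large $T$, there are an activation sequence and constant losses with $R_T=\Omega(\sqrt{mTL})$.*

*Proof.* Delete $j_0$ and its neighbors from $H$. Let $J$ be a maximal independent set of the remaining graph, and let $U$ be the set of its other vertices. Then $|U|\ge m/2-\alpha(H)\ge m/3$, and every $v\in U$ has a neighbor in $J$.

Put $\tau=\lfloor T/(20m)\rfloor$ and $\varepsilon=\frac12\sqrt{L/(2\tau)}$. An agent $u\in J$ has loss $0$ on action $u$. An agent $v\in U$ has loss $0$ on $j_0$ and loss $\varepsilon$ on action $v$. All other losses are $1$. Activate each agent of $J$ for $20\tau$ rounds, and then each agent of $U$ for $\tau$ rounds. Any later rounds can only add regret.

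An action with loss $0$ always has a negative index. So each of these agents plays each action with loss $1$ at most $L+2$ times. For large $T$, there are at most $m^2(L+2)\le\tau$ such plays in total.

Consider a round in which $v\in U$ is active, and suppose that no agent of $U$ has played $j_0$ so far. Some neighbor $u\in J$ of $v$ has played action $u$ at least $19\tau$ times, and this action is adjacent to $j_0$ in $F_0$. Hence $1+O_t(j_0,v)\ge18\tau$, and the index of $j_0$ is at least $-2\varepsilon/3$.

The diagonal is independent, so the pair $(v,v)$ has been revealed only by plays of agent $v$ and by plays with loss $1$. Hence $1+O_t(v,v)\le2\tau$, and the index of action $v$ is at most $-\varepsilon$. The agent therefore does not play $j_0$.

By induction, no agent of $U$ plays $j_0$ in these rounds. Thus $R_T\ge|U|\tau\varepsilon=\Omega(\sqrt{mTL})$. ∎

## 7 Conclusions

With personal losses, the minimax network regret is governed by $\beta$ under stochastic activations and by $\vec\beta$ under adversarial activations, with no exceptional pairs of graphs. Both invariants equal the independence number of the strong product when every action has a twin. In general they can be almost quadratically smaller. For a fixed radius, agents with an oblivious network interface match a central controller up to logarithmic factors.

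Our lower bounds rely on personal losses and make no claim about the common-loss problem. They also require a horizon polynomial in the invariant. Like the lower bound of CCD, Theorem 3(a) concerns the worst activation probabilities of a given mass $Q\le\alpha(N^n)$. We have not determined the rate for each individual vector $q$, the optimal dependence on a growing radius $n$, or whether the logarithm in $\Lambda$ is needed.

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider. Contextual bandits with cross-learning. *NeurIPS*, 2019. Full version: arXiv:1809.09582.
- Y. Bar-On, Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.
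- N. Cesa-Bianchi, T. Cesari, R. Della Vecchia. Cooperative online learning with feedback graphs. *TMLR*, 2024. arXiv:2106.04982.
- N. Cesa-Bianchi, T. Cesari, C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. *ALT*, 2020.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Reinforcement learning with feedback graphs. *NeurIPS*, 2020.
- P. Erdős. Some remarks on the theory of graphs. *Bull. Amer. Math. Soc.*, 1947.
- P. Erdős, R. McEliece, H. Taylor. Ramsey bounds for graph products. *Pacific J. Math.*, 1971.
- A. György, P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. *ICML*, 2021.
- M. Herbster, S. Pasteris, F. Vitale, M. Pontil. A gang of adversarial bandits. *NeurIPS*, 2021.
- R. Huang, Z. Huang. Nearly tight bounds for cross-learning contextual bandits with graphical feedback. arXiv:2502.04678, 2025.
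- J. Körner, C. Pilotto, G. Simonyi. Local chromatic number and Sperner capacity. *J. Combin. Theory Ser. B*, 2005.
- T. Lykouris, É. Tardos, D. Wali. Feedback graph regret bounds for Thompson sampling and UCB. *ALT*, 2020.
- S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
- H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.
- D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.
- G. Simonyi, G. Tardos, A. Zsbán. Relations between the local chromatic number and its directed version. *J. Graph Theory*, 2015.
- R. Singh, F. Liu, X. Liu, N. Shroff. Contextual bandits with side-observations. arXiv:2006.03951, 2020.
- Y. Wen, Y. Han, Z. Zhou. Stochastic contextual bandits with graph feedback: From independence number to MAS number. arXiv:2402.18591, 2024.

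## A Proof of Lemma 2

As in Mannor & Shamir (2011) and Alon et al. (2017), we make the actions outside the menus too costly to be used for exploration.

Let $\varepsilon=1/(10\sqrt\tau)$. Independently for each $v\in U$, let $\theta_v$ equal $j_v$ with probability $1/2$, and otherwise be uniform on $C_v$. Given $\theta$, the losses are independent Bernoulli variables with means

$$
\mu(i,v)=\begin{cases}
1/2 & \text{if } i=j_v,\\
1/2-\varepsilon & \text{if } i\in C_v \text{ and } i=\theta_v,\\
1/2+\varepsilon & \text{if } i\in C_v \text{ and } i\ne\theta_v,\\
1 & \text{otherwise, including all } v\notin U.
\end{cases}
$$

The best action of $v\in U$ is $\theta_v$. Every other action has gap at least $\varepsilon$, and actions outside $K_v$ have gap at least $1/2$. It suffices to bound the regret $\overline R$ averaged over $\theta$.

Let $Z$ be the total number of plays outside the menus. If $\mathbb E Z>\tau$, then $\overline R\ge\tau/2\ge h\sqrt\tau/2$. So assume that $\mathbb EZ\le\tau$.

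Fix $v\in U$. Consider the collection formed by $(\theta_u)_{u\ne v}$, the controller's random seed, and the activations and observations before round $t_v$. Let $P_a$ be its law given $\theta_v=a$.

For $i\in C_v$, let $O_i$ count the rounds before $t_v$ that reveal the loss of $(v,i)$. By condition 1, a play of $v$ from its menu reveals at most one of these losses. By condition 2, a play of another agent from its own menu reveals none. Hence $\sum_{i\in C_v}O_i$ is at most the number of activations of $v$ plus $|C_v|Z$. Since $\mathbb E[Z\mid\theta_v=j_v]\le2\tau$,

$$
\frac1{|C_v|}\sum_{i\in C_v}\mathbb E[O_i\mid\theta_v=j_v]\le3\tau .
$$

Changing $\theta_v$ from $j_v$ to $i$ changes only the mean of $(v,i)$. The divergence between the two Bernoulli laws is $2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. Let $\overline P$ be the average of $P_i$ over $i\in C_v$. Convexity and the chain rule give

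$$
\mathrm{KL}\big(P_{j_v}\,\|\,\overline P\big)\le16\varepsilon^2\cdot3\tau=0.48 .
$$

By Pinsker's inequality, the total variation distance between $P_{j_v}$ and $\overline P$ is below $1/2$.

Take a round $t$ in which $v$ can be active. The set $\mathcal A_t$ is independent of $\theta$, the seed and the earlier rounds. So the same total variation bound holds for the laws of $I_t(v)$ conditioned on $v\in\mathcal A_t$. Under this conditioning,

$$
\mathbb P\big(I_t(v)\ne\theta_v\big)\ge\tfrac12\,\mathbb P\big(I_t(v)\ne j_v\mid\theta_v=j_v\big)+\tfrac12\,\mathbb P\big(I_t(v)=j_v\mid\theta_v\ne j_v\big)\ge\tfrac14 .
$$

There are $h\tau$ activations in expectation. Therefore $\overline R\ge\varepsilon h\tau/4=h\sqrt\tau/40$. ∎

## B Graph-theoretic results

We use the following known inequality (Alon et al., 2017, Lemma 10; CCD, Lemma 3).

**Lemma 3.** *Let $\Gamma$ be an undirected graph with all self-loops and positive vertex weights $w$. Then*

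$$
\sum_{x}\frac{w(x)}{\sum_{y\text{ adjacent to }x}w(y)}\le\alpha(\Gamma).
$$

**Proof of Proposition 1.** Let $U$ be a maximum independent set of $N^n$. Choosing one test for each $v\in U$ gives $\beta\ge\alpha(N^n)$. Let $I$ be a maximum independent set of $F$, and fix $j\in I$. The tests $(v,i,j)$ with $v\in U$ and $i\in I\setminus\{j\}$ give $\beta\ge\alpha(N^n)(\alpha(F)-1)$. These two bounds imply the first inequality of (1).

The second inequality is immediate. For the third, take a sequence in which no test exposes a later one. Its agent-candidate pairs are distinct and independent in $G$.

For the fourth, let $S$ be a maximum independent set of $G$. Form a loopless graph $\Gamma$ on $S$ by joining two pairs when their actions are nonadjacent in $F$. Fix $(u,j)\in S$. Its neighbors $(v,i)$ in $\Gamma$ give tests $(v,i,j)$ of which none exposes another, because $S$ is independent and $j$ is adjacent to none of the candidates. So $\Gamma$ has maximum degree at most $\beta$, and it has an independent set of size at least $|S|/(\beta+1)$.

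The actions in that set are pairwise adjacent or equal, so its agents are distinct and independent in $N^n$. Thus $\alpha(G)\le\alpha(N^n)(\beta+1)\le\beta(\beta+1)$.

Finally, suppose that every action $i$ has a twin $i'$. Then none of the tests $(v,i,i')$ with $(v,i)\in S$ exposes another, so $\beta\ge\alpha(G)$. ∎

The next proof is the sampling argument that relates the local and fractional chromatic numbers (Körner et al., 2005; Simonyi et al., 2015).

**Lemma 4.** *Consider a sequence of tests in which no test exposes a later one. Suppose that for each test $x$, the set $D(x)$ of actions adjacent to neither of its two actions has size at most $r$. Then the sequence has length at most $e(r+1)\,\alpha(N^n)$.*

*Proof.* Mark each action independently with probability $1/(r+1)$. Keep a test $x$ if its candidate is marked and no action of $D(x)$ is marked. The candidate does not belong to $D(x)$, so $x$ is kept with probability at least

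$$
\frac1{r+1}\Big(1-\frac1{r+1}\Big)^r\ge\frac1{e(r+1)}.
$$

Suppose that $x$ precedes $x'$ and that their agents are adjacent or equal. Since $x$ does not expose $x'$, the candidate of $x'$ lies in $D(x)$. The two tests therefore cannot both be kept. So at most $\alpha(N^n)$ tests are kept, and taking expectations proves the claim. ∎

**Lemma 5.** *For all large $m$, there is a loopless graph $H$ on $m$ vertices such that $\alpha(H)\le4\sqrt m\ln m$, any two vertices have at most $s=\lceil\ln m\rceil$ common neighbors, and some vertex has degree at most $m/2-1$.*

*Proof.* Include each edge independently with probability $m^{-1/2}$. For $k=\lceil3\sqrt m\ln m\rceil+1$, the expected number of independent sets of size $k$ is at most

$$
\big(m\,e^{-(k-1)/(2\sqrt m)}\big)^k\le m^{-k/2}.
$$

The probability that some two vertices have $s$ common neighbors is at most $m^2\binom ms m^{-s}\le m^2/s!$. By Markov's inequality, a fixed vertex has degree above $m/2-1$ with probability $O(m^{-1/2})$. All three quantities tend to zero. ∎
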